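# The inexact parallel splitting augmented Lagrangian method with unbounded and uncoordinated proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inexact parallel splitting augmented Lagrangian method of Tao and Yuan (Comput. Optim. Appl. 52:439–461, 2012), each block $i$ chooses its own proximal parameter $r_{i,k}$. The known analysis uses Lipschitz continuity to bound all these parameters at once. We determine what each block has to guarantee on its own. We work in finite dimensions with continuous monotone mappings, a fixed penalty, parameters bounded away from zero, and $p$ blocks with tolerance $\nu<\min\{1,4/p\}$. The projected form of the method converges if $\sum_k r_{i,k}^{-2}=\infty$ for each block separately, and this condition is necessary for convergence on all problems. Consequently, independent backtracking needs no Lipschitz continuity, even if the parameters are never decreased and each block predicts merely infinitely often. The unprojected form does not share this property: on a two-block Hölder problem whose sets have empty interior, two increase-only searches drive each other to infinity and stall it. We also show that the bound $p\nu<4$ is sharp, that the penalty cannot be relaxed in the same way, and that there is no uniform rate.

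**Keywords** Variational inequalities · Parallel splitting · Prediction-correction method · Backtracking · Fejér monotonicity · Nonlinear semigroup

## 1 Introduction

Let $\mathcal X_i\subset\mathbb R^{n_i}$, $i=1,\dots,p$, be nonempty closed convex sets with product $\mathcal X$. Let $f(x)=(f_1(x_1),\dots,f_p(x_p))$, $A=(A_1,\dots,A_p)$ and $b\in\mathbb R^m$. We consider the separable variational inequality (VI) for $f$ on $\{x\in\mathcal X: Ax=b\}$. Its primal-dual form asks for $w^*\in\mathcal W:=\mathcal X\times\mathbb R^m$ such that

$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in\mathcal W,\tag{1.1}$$

where $w=(x,\lambda)$, $e(w):=Ax-b$ and $Q(w):=(f(x)-A^T\lambda,\ e(w))$.

He [8] proposed the parallel splitting augmented Lagrangian method (PSALM) for this problem. Tao and Yuan [15] gave an inexact version for two blocks that needs only values of the $f_i$, and indicated an extension to three blocks. Each block makes an explicit prediction with a proximal parameter $r_{i,k}$, which it enlarges until a local test with tolerance $\nu$ is passed. A common correction follows, either without a projection (Form I) or with one (Form II). The two forms are proved convergent by the same estimates. These estimates need a uniform bound on all the parameters, which is derived from Lipschitz continuity.

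For black-box mappings, Lipschitz continuity cannot be checked. When there is only one step size, it can be dispensed with [14, 16]: the rejection of a very small step certifies that the residual is small. With one search per block, a rejection certifies this for one block only, and the blocks may issue their certificates at unrelated times. This raises the question of the present paper: *is it enough for each block to choose its parameters sensibly on its own, or must the blocks do so simultaneously?*

The answer depends on the form of the correction. Under assumptions A.1–A.3 below, we prove the following.

1. Form II converges if $\sum_k r_{i,k}^{-2}=\infty$ for each $i$, however fast $\max_i r_{i,k}$ grows. No weaker condition on the parameter sequences works for all problems (Theorem 4.2).
2. Form II converges for continuous monotone mappings under a general class of local backtracking rules. The class includes the rule implemented in [15] and the rule that never decreases a parameter. Each block may also skip its prediction for arbitrarily long finite periods (Theorem 4.3).
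3. Both conclusions fail for Form I, already with two blocks. The counterexamples use boxes with empty interior and a starting point outside them (Theorem 5.1).

Section 2 collects preliminaries. Section 3 states the method and compares the results with earlier work. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 concludes.

Our standing assumptions are these.

**A.1** Each $f_i$ is continuous and monotone on $\mathbb R^{n_i}$. For Form II with $w^0\in\mathcal W$, this is needed only on $\mathcal X_i$.

**A.2** The solution set $\mathcal W^*$ of (1.1) is nonempty.

**A.3** The penalty matrix $H$ is fixed, symmetric and positive definite. Moreover $\gamma\in(0,2)$, $\nu\in(0,1)$, $p\nu<4$, and $r_{i,k}\ge r_{\min}>0$.

For $p\le4$, the condition $p\nu<4$ is automatic.

## 2 Preliminaries

For a nonempty closed convex set $K$, let $P_K$ and $N_K$ denote the projection and the normal cone. The first lemma is standard.

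**Lemma 2.1** *Let $\delta_r=x-P_K[x-q/r]$ for $r>0$. Then $\|\delta_1\|\le\max\{1,r\}\|\delta_r\|$. If $x\in K$, then $r\|\delta_r\|\le\|q\|$.*

*Proof* We have $r\delta_r-q\in N_K(x-\delta_r)$. Monotonicity of $N_K$ gives $(r\delta_r-\delta_1)^T(\delta_1-\delta_r)\ge0$. By the Cauchy–Schwarz inequality, $(\|\delta_1\|-\|\delta_r\|)(\|\delta_1\|-r\|\delta_r\|)\le0$, which proves the first claim. The second follows from nonexpansiveness of $P_K$. □

The next lemma combines [13, Theorem 3], by which $F+N_K$ is maximal monotone, with [2, Théorème 3.1].

**Lemma 2.2** *Let $F$ be continuous and monotone on $K$, and let $z^0\in K$. There is a unique Lipschitz curve $z:[0,\infty)\to K$ with $z(0)=z^0$ and $-\dot z\in F(z)+N_K(z)$ almost everywhere. The distance between two such curves is nonincreasing.*

For $F=Q$ and $K=\mathcal W$, we call these curves *trajectories*. Points of $\mathcal W^*$ are constant trajectories, so every trajectory is bounded.

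Finally, define

$$q_i(w):=f_i(x_i)-A_i^T(\lambda-He(w)),\qquad \rho_i(w):=\|x_i-P_{\mathcal X_i}[x_i-q_i(w)]\|.$$

The *block residual* $\rho_i$ is continuous. A point $w$ belongs to $\mathcal W^*$ if and only if $e(w)=0$ and $\rho_i(w)=0$ for all $i$.

## 3 The inexact PSALM with uncoordinated parameters

### 3.1 Motivation

For Form II, the usual contraction argument yields

$$\sum_k\frac{\rho_i(w^k)^4}{r_{i,k}^2}<\infty,\qquad i=1,\dots,p.$$

If $\sum_k(\max_i r_{i,k})^{-2}=\infty$, all residuals become small along one subsequence, and convergence follows. Under the separate conditions $\sum_k r_{i,k}^{-2}=\infty$, each residual becomes small only along a subsequence of its own. The error might then pass from block to block forever through the multiplier. Proposition 5.3 shows that it can indeed do so any prescribed number of times, with almost no loss.

We exclude infinitely many such transfers by comparing the iterates with a moving point, namely the trajectory through a suitably chosen cluster point.

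### 3.2 Algorithm

We write $\Delta w^k=w^k-\tilde w^k$, and likewise for its components.

**Algorithm** (inexact PSALM with $p$ blocks)

**Step 0.** Choose $w^0$ and set $k=0$.

**Step 1. Prediction.** Each block is either *active* or *idle*. An active block chooses $r_{i,k}\in[r_{\min},\infty)$ such that

$$\tilde x_i^k=P_{\mathcal X_i}[x_i^k-q_i(w^k)/r_{i,k}]$$

passes the test

$$\|\xi_i^k\|\le\nu r_{i,k}\|\Delta x_i^k\|,\qquad \xi_i^k:=f_i(x_i^k)-f_i(\tilde x_i^k)+A_i^THA_i\Delta x_i^k.\tag{3.1}$$

A block with $x_i^k\in\mathcal X_i$ may instead be idle. In that case $\tilde x_i^k=x_i^k$ and $r_{i,k}=\infty$. Set $\tilde\lambda^k=\lambda^k-H(A\tilde x^k-b)$.

**Step 2. Correction.** Let

$$d_2^k=Q(\tilde w^k)+(A^THA\Delta x^k,\ 0).$$

Obtain $d_1^k$ from $d_2^k$ by replacing the component of each active block with $r_{i,k}\Delta x_i^k-f_i(x_i^k)+f_i(\tilde x_i^k)$. Stop if $d_1^k=0$. Otherwise put

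$$\varphi_k=(\Delta w^k)^Td_1^k+(\Delta\lambda^k)^TA\Delta x^k,\qquad \alpha_k=\gamma\varphi_k/\|d_1^k\|^2,$$

and update by

$$\textbf{Form I: } w^{k+1}=w^k-\alpha_kd_1^k\qquad\text{or}\qquad \textbf{Form II: } w^{k+1}=P_{\mathcal W}[w^k-\alpha_kd_2^k].$$

*Remark 3.1* For $p=2$ without idle blocks, this is the method of [15]. An idle block evaluates $f_i$ once, at $x_i^k$, and performs no test.

*Remark 3.2* The $i$th component of $d_2^k$ equals $f_i(\tilde x_i^k)-A_i^T(\lambda^k-He(w^k))$. For an active block, the $i$th component of $d_1^k-d_2^k$ is therefore $r_{i,k}\Delta x_i^k-q_i(w^k)$. All other components of this difference vanish. Hence

$$d_1^k-d_2^k\in N_{\mathcal W}(\tilde w^k).\tag{3.2}$$

*Remark 3.3* For a trial value $r$, let $\ell(r)=\|\xi_i\|/\|\Delta x_i\|$ be the observed slope, with $\ell(r)=0$ if $\Delta x_i=0$. Fix $\kappa_1>1$, $\kappa_2>0$ and $\bar r\ge r_{\min}$. A *local backtracking rule* is any rule with the following two properties.

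- A value $r$ that fails (3.1) is replaced by a value in $[\kappa_1r,\ \kappa_2\ell(r)]$.
- After accepting $r$, the block starts its next search from a value in $[r_{\min},\ \max\{\bar r,r,\kappa_2\ell(r)\}]$.

One example is the *increase-only rule*, which starts from the last accepted value and multiplies by a factor $\kappa>1$ after each failure. Another restarts every search from $\bar r$. A third is the self-adaptive rule of [15, Sect. 5.1] with $\kappa\nu>1$, as in the experiments there.

### 3.3 Relationship to some existing results

Convergence under mere continuity is classical when one step size serves all variables [14, 16]. The closest result we know with separate searches is that of Johnstone and Eckstein [10] for projective splitting. There, each search starts from a step size in a fixed compact subinterval of $(0,\infty)$, which keeps the blocks' certificates synchronized. Theorem 4.3 needs no such restart.

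Variable-metric and warped-resolvent frameworks [3, 6] allow the metric or kernel to change; see [11] for a recent inexact version. The explicit convergence conditions we know for them keep it uniformly well conditioned. In Theorem 4.2, the ratio $\max_i r_{i,k}/\min_i r_{i,k}$ may tend to infinity arbitrarily fast.

Block-iterative projective splitting [5] requires each block to be activated in every window of some fixed length. We need no window. However, an inactive block in [5] costs nothing, whereas our idle blocks still evaluate their mappings.

Corrections of the two kinds are compared in [4, 9], where, as in [15], they receive the same convergence guarantees. Here one converges and the other does not.

Several ideas in our proof are borrowed. The contraction estimate follows [8, 15]. Invariance of the cluster set under a limiting flow comes from the theory of asymptotic pseudotrajectories [1], and comparisons of monotone iterations with flows are surveyed in [12]. Trapping the iterates near a cluster point that solves only some subproblems is familiar from products of paracontractions [7]. The additional point here is that the trap moves. Its discretization error is not known to be summable beforehand, and becomes summable through the choice of the cluster point.

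## 4 Convergence

The letters $c$ and $C$ denote positive constants independent of $k$. We omit $k$ when only one iteration is involved.

**Lemma 4.1** *At every iteration,*

$$\varphi\ge c\Big(\sum_{i\ \mathrm{active}}r_i\|\Delta x_i\|^2+\|\Delta\lambda\|^2\Big).\tag{4.1}$$

*Consequently,*

$$\|\Delta w\|^2\le C\varphi,\qquad \|\Delta w\|\le C\|d_1\|,\tag{4.2}$$

$$\rho_i(w)\|\Delta x_i\|\le C\varphi,\qquad \rho_i(w)^2/r_i\le C\varphi\qquad(i=1,\dots,p).\tag{4.3}$$

*Proof* Choose $\nu'$ with $\nu<\nu'<\min\{1,4/p\}$. For an active block, monotonicity and (3.1) give

$$\|A_i\Delta x_i\|_H^2\le\Delta x_i^T\xi_i\le\nu r_i\|\Delta x_i\|^2.$$

Its contribution to $\Delta w^Td_1$ therefore satisfies

$$\begin{aligned}r_i\|\Delta x_i\|^2-\Delta x_i^T\xi_i+\|A_i\Delta x_i\|_H^2&\ge(1-\nu)r_i\|\Delta x_i\|^2+\|A_i\Delta x_i\|_H^2\\&\ge\Big(1-\frac\nu{\nu'}\Big)r_i\|\Delta x_i\|^2+\frac1{\nu'}\|A_i\Delta x_i\|_H^2.\end{aligned}$$

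Idle blocks contribute nothing. The multiplier component of $d_1$ is $H^{-1}\Delta\lambda$, and

$$\Delta\lambda^TA_i\Delta x_i\ge-\frac1{\nu'}\|A_i\Delta x_i\|_H^2-\frac{\nu'}4\|\Delta\lambda\|_{H^{-1}}^2.$$

Summing proves (4.1), because $p\nu'/4<1$.

The first part of (4.2) follows from $r_i\ge r_{\min}$. The second then follows from $\varphi\le C\|\Delta w\|\|d_1\|$, which holds since $\|\Delta\lambda\|\le C\|d_1\|$. For an active block, Lemma 2.1 gives $\rho_i(w)\le Cr_i\|\Delta x_i\|$, and (4.3) follows from (4.1). For an idle block, (4.3) is trivial. □

By (3.2) and (4.2), the algorithm stops only at a solution. We assume from now on that it does not stop. We need the contraction inequality at every point of $\mathcal W$, whether or not it is a solution.

**Lemma 4.2** *For both forms and every $z\in\mathcal W$, the new iterate $w^+$ satisfies*

$$\|w^+-z\|^2\le\|w-z\|^2-(2-\gamma)\alpha\varphi-2\alpha(\tilde w-z)^TQ(\tilde w)+2\alpha\,e(z)^THA\Delta x.\tag{4.4}$$

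*For each block $j$, including the multiplier block,*

$$\|w_j^+-\tilde w_j\|\le\|\Delta w_j\|+\alpha\|d_1\|.\tag{4.5}$$

*Proof* We first show that

$$\|w^+-z\|^2\le\|w-z\|^2-2\alpha\Delta w^Td_1-2\alpha(\tilde w-z)^Td_2+\alpha^2\|d_1\|^2.\tag{4.6}$$

For Form I, expand the square and use $(\tilde w-z)^T(d_1-d_2)\ge0$, which follows from (3.2). For Form II, the projection inequality gives

$$\|w^+-z\|^2\le\|w-z\|^2-\|w^+-w\|^2-2\alpha(w^+-z)^Td_2.$$

Since $w^+\in\mathcal W$, (3.2) gives

$$(w^+-z)^Td_2\ge(\tilde w-z)^Td_2+\Delta w^Td_1+(w^+-w)^Td_1.$$

Completing the square in $w^+-w$ proves (4.6).

Now substitute $\alpha^2\|d_1\|^2=\gamma\alpha\varphi$ and

$$(\tilde w-z)^Td_2=(\tilde w-z)^TQ(\tilde w)+\Delta\lambda^TA\Delta x-e(z)^THA\Delta x$$

into (4.6) to obtain (4.4).

For Form I, (4.5) is immediate. For Form II, (3.2) gives $\tilde w=P_{\mathcal W}[\tilde w+\alpha(d_1-d_2)]$, and $P_{\mathcal W}$ is nonexpansive on each block. □

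**Corollary 4.1** *The sequences $\{w^k\}$, $\{\tilde w^k\}$ and $\{d_2^k\}$ are bounded, and $\sum_k\alpha_k\varphi_k<\infty$. For Form II, $\{d_1^k\}$ is also bounded. If $\{w^k\}$ does not converge to a solution, then none of its cluster points is a solution, and $\inf_k\|d_1^k\|>0$.*

*Proof* For $z=w^*\in\mathcal W^*$, monotonicity of $Q$ and (4.4) give

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-(2-\gamma)\alpha_k\varphi_k.\tag{4.7}$$

This bounds $\{w^k\}$ and the series. Continuity and $r_{i,k}\ge r_{\min}$ then bound $\{\tilde w^k\}$ and $\{d_2^k\}$. In Form II we have $w^k\in\mathcal W$ for $k\ge1$. Thus $r_{i,k}\|\Delta x_i^k\|\le\|q_i(w^k)\|$ for active blocks, which bounds $\{d_1^k\}$.

By (4.7), a cluster point in $\mathcal W^*$ is the limit of the whole sequence. If $d_1^k\to0$ along a subsequence, then $\Delta w^k\to0$ along it by (4.2). Passing to the limit in (3.2) along a further subsequence produces a cluster point in $\mathcal W^*$. □

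Next we let the reference point move.

**Lemma 4.3** *Suppose that $\inf_k\|d_1^k\|>0$, and let $z(\cdot)$ be a trajectory. There is a constant $C$ such that, for all $k$ and $t\ge0$,*

$$\|w^{k+1}-z(t+\alpha_k)\|^2\le\|w^k-z(t)\|^2+C\alpha_k\big(\varphi_k+\|\Delta w^k\|\big).\tag{4.8}$$

*Suppose in addition that $e(z(t))\equiv0$ and that only the blocks in $I\subset\{1,\dots,p\}$ vary along $z(\cdot)$. Then*

$$\|w^{k+1}-z(t+\alpha_k)\|^2\le\|w^k-z(t)\|^2+C\alpha_k\Big(\varphi_k+\sum_{i\in I}\|\Delta x_i^k\|\Big).\tag{4.9}$$

*Proof* Monotonicity of $Q+N_{\mathcal W}$ gives, for almost every $\tau$,

$$\frac{d}{d\tau}\|\tilde w-z(\tau)\|^2\le2(\tilde w-z(\tau))^TQ(\tilde w).$$

Put $z=z(t)$ and $z^+=z(t+\alpha)$. The trajectory is Lipschitz and $\{Q(\tilde w^k)\}$ is bounded, so integration yields

$$\|\tilde w-z^+\|^2-\|\tilde w-z\|^2\le2\alpha(\tilde w-z)^TQ(\tilde w)+C\alpha^2.$$

We also have the identity

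$$\|w^+-z^+\|^2-\|w^+-z\|^2=\|\tilde w-z^+\|^2-\|\tilde w-z\|^2+2(w^+-\tilde w)^T(z-z^+).$$

When these two relations are combined with (4.4), the terms containing $Q(\tilde w)$ cancel:

$$\|w^+-z^+\|^2\le\|w-z\|^2+C\alpha^2+2\alpha\,e(z)^THA\Delta x+2(w^+-\tilde w)^T(z-z^+).$$

Estimate the last term block by block, using (4.5) and $\|z-z^+\|\le C\alpha$. Since $\|d_1\|$ is bounded away from zero,

$$\alpha^2+\alpha^2\|d_1\|\le C\alpha^2\|d_1\|^2=C\gamma\alpha\varphi.$$

This proves (4.8). Under the additional hypotheses, the term containing $e(z)$ vanishes, and only the blocks in $I$ contribute to the last term. This proves (4.9). □

We can now show that any failure to converge is attributable to one fixed block.

**Theorem 4.1** *Assume A.1–A.3. Let $\{w^k\}$ be generated by Form II, or by Form I with $\{d_1^k\}$ bounded. Then either $\{w^k\}$ converges to a point of $\mathcal W^*$, or there is a block $i$ such that*

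$$\liminf_{k\to\infty}\rho_i(w^k)>0\qquad\text{and}\qquad\sum_k r_{i,k}^{-2}<\infty.\tag{4.10}$$

*Proof* Suppose that $\{w^k\}$ does not converge to a solution. Since $\alpha_k\varphi_k=\gamma\varphi_k^2/\|d_1^k\|^2$, Corollary 4.1 gives $\sum_k\varphi_k^2<\infty$. By (4.3), the first condition in (4.10) implies the second, so it suffices to prove the first.

Corollary 4.1 and (4.2) also give $\alpha_k\to0$ and $\Delta w^k\to0$. The set $\Omega$ of cluster points of $\{w^k\}$ is therefore a nonempty compact subset of $\mathcal W$ on which $e=0$. It contains no solution, so

$$I(z):=\{i:\rho_i(z)>0\}\ne\emptyset\qquad\forall z\in\Omega.$$

If $\sum_k\alpha_k<\infty$, then $\{w^k\}$ converges, because $\|w^{k+1}-w^k\|\le C\alpha_k$ for $k\ge1$. Any $i\in I(\lim w^k)$ then has the required property. We may thus assume that $t_k:=\sum_{l<k}\alpha_l\to\infty$.

(I). *Trajectories starting in $\Omega$ stay in $\Omega$.* Let $w^{k_j}\to z(0)$ and fix $T>0$. Let $l_j$ be the first index with $t_{l_j}-t_{k_j}\ge T$. Then $t_{l_j}-t_{k_j}\to T$, and summing (4.8) gives

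$$\|w^{l_j}-z(t_{l_j}-t_{k_j})\|^2\le\|w^{k_j}-z(0)\|^2+C(t_{l_j}-t_{k_j})\sup_{k\ge k_j}\big(\varphi_k+\|\Delta w^k\|\big).$$

The right-hand side tends to zero. Hence $z(T)\in\Omega$.

(II). *Choice of the trajectory.* Choose $z^0\in\Omega$ for which $I:=I(z^0)$ has the smallest cardinality, and let $z(\cdot)$ start at $z^0$. By (I), $e(z(t))\equiv0$, so the multiplier component of $z(\cdot)$ is a constant $\bar\lambda$. Its other components then solve the decoupled inclusions

$$-\dot z_i\in f_i(z_i)-A_i^T\bar\lambda+N_{\mathcal X_i}(z_i).$$

For $i\notin I$, the point $z_i^0$ is a rest point. By uniqueness in Lemma 2.2, $z_i(\cdot)$ is constant. Thus (4.9) applies.

Let $\Gamma\subset\Omega$ be the closure of $\{z(t):t\ge0\}$. For $i\notin I$ we have $\rho_i=0$ on $\Gamma$, so $I(z)\subset I$ for all $z\in\Gamma$. By minimality, $I(z)=I$ throughout $\Gamma$. Since $\Gamma$ is compact, there are $\delta,c_0>0$ such that

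$$\operatorname{dist}(w^k,\Gamma)\le\delta\quad\Longrightarrow\quad\rho_i(w^k)\ge c_0\quad\forall i\in I.\tag{4.11}$$

(III). *The iterates are trapped near $\Gamma$.* Suppose that $\|w^k-z(t)\|\le\delta$. Then (4.3) and (4.11) give $\|\Delta x_i^k\|\le C\varphi_k$ for all $i\in I$. Hence (4.9) becomes

$$\|w^{k+1}-z(t+\alpha_k)\|^2\le\|w^k-z(t)\|^2+C_1\alpha_k\varphi_k,$$

with $C_1$ independent of $k$ and $t$. Because $z^0$ is a cluster point and $\sum_k\alpha_k\varphi_k<\infty$, we can choose $n$ with

$$\|w^n-z^0\|^2+C_1\sum_{k\ge n}\alpha_k\varphi_k\le\delta^2.$$

By induction, $\|w^k-z(t_k-t_n)\|\le\delta$ for all $k\ge n$. Now (4.11) gives $\liminf_k\rho_i(w^k)\ge c_0$ for every $i\in I$. □

**Theorem 4.2** *Fix $H$, $\gamma$, $\nu$ and sequences $r_{i,k}\in[r_{\min},\infty]$ as in A.3. The following statements are equivalent.*

(a) *$\sum_k r_{i,k}^{-2}=\infty$ for each $i=1,\dots,p$.*

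(b) *For every problem satisfying A.1–A.2, every run of Form II that uses these parameters and passes (3.1) converges to a solution.*

*Proof* Theorem 4.1 shows that (a) implies (b).

Conversely, suppose that $\sum_k r_{1,k}^{-2}<\infty$. Take $A=0$, $b=0$, $\mathcal X_i=\mathbb R^2$ for all $i$, and $f_i=0$ for $i>1$. Let $f_1=\omega J$, where $J$ is the rotation by $\pi/2$ and $\omega=\nu r_{\min}$. The test (3.1) always holds, and every solution has $x_1=0$. Direct calculation gives

$$\varphi=w^Td_1=\omega^2\|x_1\|^2/r_1,\qquad\|d_1\|^2=\omega^2(1+\omega^2/r_1^2)\|x_1\|^2.$$

Therefore

$$\|x_1^{k+1}\|^2=\Big(1-\frac{\gamma(2-\gamma)\omega^2}{r_{1,k}^2+\omega^2}\Big)\|x_1^k\|^2.$$

The infinite product of these factors is positive, so (b) fails whenever $x_1^0\ne0$. □

**Theorem 4.3** *Assume A.1–A.3. Let each block use a local backtracking rule and be active infinitely often. Then every search terminates, and Form II converges to a point of $\mathcal W^*$.*

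*Proof* By (4.7), all iterates and trial predictors lie in a fixed compact set. A continuous mapping is bounded and uniformly continuous there. Hence, for each $\varepsilon>0$, there is $L_\varepsilon$ such that every trial satisfies

$$\|\xi_i\|\le\varepsilon+L_\varepsilon\|\Delta x_i\|.$$

If $\rho_i(w^k)\ge c_0>0$, Lemma 2.1 gives $r\|\Delta x_i\|\ge c_1:=c_0\min\{1,r_{\min}\}$ for every trial value $r$. Thus

$$\ell(r)\le L_\varepsilon+\varepsilon r/c_1.\tag{4.12}$$

Taking $\varepsilon<\nu c_1$ shows that all sufficiently large $r$ pass the test. If $\rho_i(w^k)=0$, then $\Delta x_i=0$ and the first trial passes. So every search terminates.

Suppose that convergence to a solution fails, and take $i$ from Theorem 4.1. Then (4.12) holds with the same $c_1$ for all large $k$. Choosing $\varepsilon=c_1/(2\kappa_2)$ gives

$$\kappa_2\ell(r)\le\kappa_2L_\varepsilon+r/2\le\max\{r,\,2\kappa_2L_\varepsilon\}.$$

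From then on, each trial value is at most the maximum of the preceding one, $\bar r$ and $2\kappa_2L_\varepsilon$. Hence $r_{i,k}$ is bounded over the infinitely many iterations at which block $i$ is active. This contradicts (4.10). □

## 5 Counterexamples

### 5.1 Failure of Form I

Let $p=2$, $H=1$, $x_i=(s_i,u_i)\in\mathbb R^2$, and

$$\mathcal X_i=[0,1]\times\{0\},\qquad e(w)=s_1+s_2-1,\qquad f_i(s_i,u_i)=(2,\ h(u_i)),\tag{5.1}$$

where $h$ is continuous and nondecreasing with $h(0)=0$. The point $x_1=x_2=(1/2,0)$, $\lambda=2$ is a solution. We start from $x_1^0=x_2^0=(0,1)$ and $\lambda^0=0$. This point lies outside $\mathcal W$, as is allowed in [15].

**Theorem 5.1** *In each of the following cases, Form I satisfies $e(w^k)=-1$ for all $k$.*

(a) *Here $h=0$, the values $\gamma\in(0,2)$ and $\nu\in(0,1)$ are arbitrary, and the parameters are suitably chosen, with each block using the value $1$ at every second iteration.*

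(b) *Here $h(u)=\operatorname{sign}(u)|u|^\theta$ with any $\theta\in[2/3,1)$, $\gamma=1.85$ and $\nu=0.1$. Both blocks use the increase-only rule with $\kappa=2$, starting from $R_0$ and $R_0/\sqrt2$, where $R_0$ is sufficiently large.*

Form II converges under the same parameter sequences in (a), by Theorem 4.2, whenever they pass (3.1). It converges under the same rule in (b), by Theorem 4.3.

*Proof* As long as $s_1=s_2=0$ and $\lambda\le1$, we have $\tilde x_1=\tilde x_2=0$ and $\Delta\lambda=-1$. For $u_i\ne0$, the test reads $h(u_i)/u_i\le\nu r_i$. Put

$$a_i=r_i-h(u_i)/u_i,\qquad E=a_1u_1^2+a_2u_2^2,\qquad D=a_1^2u_1^2+a_2^2u_2^2.$$

Form I then becomes

$$\alpha=\gamma\frac{E+1}{D+1},\qquad s_i^+=0,\qquad u_i^+=(1-\alpha a_i)u_i,\qquad\lambda^+=\lambda+\alpha.\tag{5.2}$$

It suffices to show that the recursion (5.2) keeps $u_1u_2\ne0$ and has $\sum_k\alpha_k\le1$.

(a) The test always holds. Give one block the parameter $1$ and the other a parameter $R$, and exchange their roles at each iteration. At a fixed state with $u_1u_2\ne0$, we have $\alpha\to0$ as $R\to\infty$. Moreover, $\alpha R=1$ for at most two values of $R$. We can therefore choose $R$ so that $\alpha_k\le2^{-k-1}$ and $u_1^+u_2^+\ne0$.

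(b) Let $R_0\ge100$, and write $u=(u_1,u_2)$. We show by induction that, after the searches of each iteration,

$$u_1u_2\ne0,\qquad R:=\max\{r_1,r_2\}=\sqrt2\min\{r_1,r_2\},\qquad\|u\|^2\ge1/R.\tag{5.3}$$

This holds at $k=0$. Assume it holds at some iteration, and label the blocks so that $r_1=R$. The tests give $0.9r_i\le a_i\le r_i$. Hence $\varrho:=a_1/a_2\in[1.27,1.58]$ and $a_2\ge R/1.58$. Since $E\le D$,

$$\frac\gamma{a_1}\le\gamma\frac ED\le\alpha\le\gamma\Big(\frac1{a_2}+\frac R{a_2^2}\Big)\le\frac8R.\tag{5.4}$$

In particular, $\alpha a_1>\alpha a_2\ge1.85/1.58>9/8$. It follows that $u_1^+u_2^+\ne0$ and

$$|u_2^+|\ge|u_2|/8,\qquad |u_2^+/u_1^+|\le\varrho^{-1}|u_2/u_1|\le0.8\,|u_2/u_1|.\tag{5.5}$$

Next,

$$a_1u_1u_1^++a_2u_2u_2^+=E-\alpha D=-(0.85E+1.85-\alpha).$$

The Cauchy–Schwarz inequality and $D\le RE$ give

$$\|u^+\|^2\ge\frac{(0.85E+1)^2}{RE}\ge\frac{3.4}R.\tag{5.6}$$

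We claim that block 1 passes its next test with the same parameter. If $|u_1|\le|u_2|/2$, then

$$\alpha a_1\ge\gamma\frac{a_1E}D=\gamma\Big(1+\frac{\varrho-1}{1+\varrho^2u_1^2/u_2^2}\Big)\ge1.85\Big(1+\frac{0.27}{1.63}\Big)>2.$$

So $|u_1|$ increases, and the slope $|u_1|^{\theta-1}$ decreases. If $|u_1|>|u_2|/2$, then (5.5) and (5.6) give $|u_1^+|^2\ge1/(4R)$. Hence $|u_1^+|^{\theta-1}\le(4R)^{1/6}\le\nu R$. This proves the claim.

By (5.5), the slope of block 2 grows by a factor of at most $8^{1-\theta}\le2$. Its parameter is therefore doubled at most once. If it is doubled, the blocks exchange roles and $R$ becomes $\sqrt2R$. In either case, (5.3) is preserved.

It remains to count the iterations with a given value of $R$. As long as $\lambda\le1$, the recursion is a run of the algorithm, so (4.7) gives $\|u\|\le3$. The tests give $|u_i|\ge R^{-1/(1-\theta)}$. Hence

$$\big|\log|u_2/u_1|\big|\le\log3+\frac{\log R}{1-\theta}.$$

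By (5.5), each value of $R$ lasts at most $C_\theta\log R$ iterations. By (5.4), the steps taken from states with $\lambda\le1$ have total size at most

$$8C_\theta\sum_{j\ge0}\frac{\log(2^{j/2}R_0)}{2^{j/2}R_0}.$$

For large $R_0$ this is less than $1$, so $\lambda$ never exceeds $1$. □

In (b), the block with the larger parameter keeps oscillating around its set, which makes the common step short. Meanwhile the other block settles, fails its test and takes the lead. The two searches overtake each other indefinitely, and the multiplier never reaches its solution.

### 5.2 Limits of the convergence theorem

In the remaining examples the sets $\mathcal X_i$ are whole spaces, so the two forms coincide.

**Proposition 5.1** *If $p\nu\ge4$, the method with constant parameters can remain at a point that is not a solution.*

*Proof* Take $\mathcal X_i=\mathbb R$, $f_i=0$, $A_i=H=1$, $b=0$ and $r_i=p/4$. The test holds because $\nu r_i\ge1$. At $x_i=2/p$ and $\lambda=1$, we get $\Delta x_i=4/p$, $\Delta\lambda=-2$ and $d_1=(1,\dots,1,-2)$. Hence $\varphi=4+4-8=0$, although $e(w)=2$. □

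The penalty acts as the prediction step of the multiplier, just as $1/r_i$ does for block $i$. Nevertheless, it cannot be given the same freedom.

**Proposition 5.2** *With a variable penalty $H=\beta_k\in(0,1]$, convergence can fail even if $r_{1,k}=1$ infinitely often and $\beta_k=1$ infinitely often.*

*Proof* Take $p=1$, $\mathcal X=\mathbb R$, $f=0$, $A=1$ and $b=0$. The only solution is $0$, and the test holds when $\beta\le\nu r$. Here

$$\Delta x=(\beta x-\lambda)/r,\qquad d_1=(\beta x-\lambda,\ x-\Delta x),\qquad\varphi=w^Td_1=\beta x^2-\lambda\Delta x.$$

Thus $\|w^+\|^2=\|w\|^2-\gamma(2-\gamma)\varphi^2/\|d_1\|^2$.

For small $\delta$, a step with $(r,\beta)=(1/\delta,\delta)$ turns $w$ in a fixed direction through the angle $\gamma\delta+O(\delta^2)$. It multiplies $\|w\|$ by $1-O(\delta^2)$. Use $O(1/\delta)$ such steps to reach $|\lambda|=O(\delta)\|w\|$, and take one step with $(r,\beta)=(1,\delta)$. Then turn in the same way until $|x|=O(\delta)\|w\|$, and take one step with $(r,\beta)=(1/\delta,1)$.

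At the two special steps, $\varphi=O(\delta)\|w\|^2$ and $\|d_1\|\ge\|w\|/2$. The whole cycle therefore multiplies $\|w\|$ by $1-O(\delta)$. Repeating it with small summable values of $\delta$ keeps $\|w^k\|$ bounded away from zero. □

Finally, no rate can be expressed in terms of the number of rounds in which every block uses a moderate parameter.

**Proposition 5.3** *Fix $\gamma\in(0,2)$ and $\nu\in(0,1)$, and let $r_*=3/\nu$. For every $N$ there is a linear two-block problem with Lipschitz constants at most $2$ and solution $0$, whose dimensions, $A$ and $H$ do not depend on $N$, with the following property. In some run with $\|w^0\|=1$, the blocks take turns using the parameter $r_*$, $N$ times each, while $\|Q(w^k)\|\ge1/2$ throughout.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. For $j=1,2$, let $x_j=(s_j,u_j)\in\mathbb C^2$ and

$$f_j(x_j)=(\mathrm i s_j-\varepsilon u_j,\ \mathrm i u_j+\varepsilon s_j),\qquad e=u_1-u_2,\qquad H=I,$$

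where $0<\varepsilon<1$. The mappings are skew, and every $r\ge r_*$ passes the test. Introduce the coordinates

$$\sigma=\big(s_1,\ (u_1+u_2)/\sqrt2,\ s_2\big),\qquad v=(e,\lambda).$$

Start from $\sigma^0=(1,0,0)$ and $v^0=0$. By (4.7), $\|w^k\|\le1$, and a step has the form

$$\begin{aligned}\sigma^+&=\sigma-\alpha(\mathrm i+\varepsilon S)\sigma+\alpha\,O(\varepsilon\|v\|+\|\Delta x\|),\\ v^+&=v-\alpha Mv+\alpha\,O(\varepsilon+\|\Delta x\|),\end{aligned}\tag{5.7}$$

where

$$S=\frac1{\sqrt2}\begin{pmatrix}0&-1&0\\1&0&1\\0&-1&0\end{pmatrix},\qquad M=\begin{pmatrix}2+\mathrm i&-2\\1&0\end{pmatrix}.$$

The matrix $S$ is skew, and $\exp(-\pi S)$ exchanges $(1,0,0)$ and $(0,0,-1)$. The eigenvalues of $M$ have product $2$ and sum $2+\mathrm i$, so both have positive real part. In a suitable fixed norm, $\|I-\alpha M\|\le1-c\alpha$ for small $\alpha\ge0$.

Let $t_k=\sum_{l<k}\alpha_l$. For $j=1,\dots,2N$, call the first iteration with $t_k\ge j\pi/\varepsilon$ *special*. At that iteration, give the parameter $r_*$ to block 1 if $j$ is odd, and to block 2 if $j$ is even. All other parameters equal $\varepsilon^{-2}$.

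For $\varepsilon$ small in terms of $N$, we claim that up to the last special iteration

$$\|v^k\|\le C\varepsilon,\qquad\|\sigma^k-\exp(-t_k(\mathrm i+\varepsilon S))\sigma^0\|\le C'N\varepsilon,\tag{5.8}$$

with $C$ and $C'$ independent of $N$ and $\varepsilon$. We argue by induction. While (5.8) holds, $\|d_1\|$ is close to $1$.

An ordinary step has $\|\Delta x\|=O(\varepsilon^2)$ and $\alpha$ of exact order $\varepsilon^2$. In particular, every special iteration is reached. By the second line of (5.7), an ordinary step preserves every ball for $v$, in the norm above, whose radius is at least a fixed multiple of $\varepsilon$. By the first line, it adds $O(\alpha\varepsilon^2)$ to the error in $\sigma$. These errors total $O(N\varepsilon)$.

At a special step, (5.8) shows that the chosen block has $\|q_j(w)\|=O(N\varepsilon)$. Hence $\alpha$ and $\|w^+-w\|$ are $O(N^2\varepsilon^2)$. All special steps together contribute $O(N^3\varepsilon^2)$ to either quantity in (5.8), which is less than $\varepsilon$ for small $\varepsilon$. This closes the induction.

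Finally, (5.8) gives $\|Q(w^k)\|=1+O(N\varepsilon)\ge1/2$. □

## 6 Conclusions

Under A.1–A.3, the blocks of the inexact PSALM with the projected correction need not coordinate their proximal parameters. The exact requirement on the parameter sequences is $\sum_k r_{i,k}^{-2}=\infty$ for each block separately, and local backtracking suffices for continuous monotone mappings. The projection matters because it keeps the direction $d_1^k$ bounded. Without it, two independent searches can stall the method.

Two questions remain open. Our proof uses compactness, and we do not know whether weak convergence holds in Hilbert spaces. We also do not know whether Form I with the increase-only rule can fail when every $\mathcal X_i$ has nonempty interior.
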